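# Sharp bounds on separability and margin for integer set-valued data in the support function machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support function machine (SFM) classifies sets by separating their support functions with a hyperplane. We determine how fragile this separation can be when every datum consists of at most $k$ points of the grid $\{-M,\dots,M\}^d$. Fix $d\ge2$ and $k\ge3$, and put $\theta=\min\{(d+1)(k-2),\,d(d-1)\}$. As $M\to\infty$, the smallest margin of a separable training set is $\exp(-\Theta(M^\theta))$, and the largest minimal inseparable training set has $\Theta(M^\theta)$ members. For $k\le2$ the margin is at least inverse polynomial in $M$, and $2d+4$ data always suffice to witness inseparability. An explicit planar example with two-digit coordinates is separable but has margin below $2^{-1105}$.

**Keywords:** Support function machine; Set-valued data; Separability; Support hyperplane; Margin; Lattice polytope

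## 1. Introduction

When a measurement is replicated, the result is a set of vectors whose coordinates are recorded with finitely many digits. After a change of units, a datum is therefore a set of at most $k$ points of $\{-M,\dots,M\}^d$. The support function machine (SFM) [3] replaces each datum by its support function and looks for a maximal margin hyperplane in a Banach space of continuous functions.

Chen, Xue, Ma and Ha [4] studied when set-valued data are separable in this space and when support hyperplanes exist. Two of their motives are quantitative. They are interested in the number of data on the support hyperplanes. They also propose that a failure of the hard margin SFM on provably separable data be read as a mistake in the experiment or the code. This is justified only if separable data cannot have an extremely small margin.

For vector data in fixed dimension these matters are well understood. By Kirchberger's theorem [12], every inseparable training set contains an inseparable subset of at most $d+2$ points. Disjoint lattice polytopes in the grid are at least an inverse polynomial distance apart [5]. Exponentially small margins require growing dimension, as in the constructions of Håstad [9] and Alon and Vũ [1]. Convex sets behave differently, since arbitrarily large planar families can be shattered [7]. However, we know of no sharp bounds for set-valued data of finite precision.

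Consider training sets whose data have at most $k$ points of the grid, where $k=\infty$ means no restriction. Let $\gamma_k(M)$ be the smallest margin of a separable one. Let $h_k(M)$ be the largest size of an inseparable one all of whose proper subsets are separable.

**Theorem 1.** *Let $d\ge2$, $3\le k\le\infty$ and $\theta=\min\{(d+1)(k-2),\,d(d-1)\}$. There are $c,C>0$, depending only on $d$, such that for all sufficiently large $M$,*

$$cM^\theta\le\log\frac1{\gamma_k(M)}\le CM^\theta,\qquad cM^\theta\le h_k(M)\le CM^\theta .$$

*If a training set attains $\gamma_k(M)$, then at least $cM^\theta$ of its data lie on the support hyperplanes of each maximal margin classifier. For $k\le2$ one has instead $M^{-C}\le\gamma_k(M)\le M^{-1}$ and $h_k(M)\le2d+4$.*

Thus a third replicate changes the worst margin from polynomially to exponentially small. The exponent $\theta$ is not what a dimension count suggests. The VC dimension has order $V=M^{d\min\{k-1,d-1\}}$ (Remark 2), and the usual determinant estimate gives $\log(1/\gamma_k)=O(V\log M)$. Theorem 1 removes the logarithm for $k\ge d+1$ and saves a power of $M$ for $3\le k\le d$.

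The saving has the following source. Data that span parallel $(k-1)$-dimensional flats form a block, and blocks interact only through sets of lower dimension. A minimal linear relation can therefore involve only $O(M^{d(k-2)})$ blocks. The largest blocks, taken in that number, have average dimension of order $M^{k-2}$. Our main construction runs one chain of simplices through this many blocks and gains an exponential factor inside each.

Section 2 collects definitions and cited results. Section 3 introduces integer coordinates for set-valued data. Section 4 proves the guarantees in Theorem 1, and Section 5 constructs matching data sets. Section 6 gives two examples, and Section 7 concludes.

## 2. Some preliminaries about SFM and lattices

Throughout, $d\ge2$ is fixed and $M$ is large. The positive constants $c,C$ depend only on $d$ and may change from line to line. For a vector, $|z|$ is the maximum norm. Let $S$ be the Euclidean unit ball and $\|\cdot\|$ the supremum norm of $C(S)$.

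**Definition 1.** A *datum* is a nonempty set $A\subseteq\{-M,\dots,M\}^d$. Its support function is $\sigma_A(u)=\max_{a\in A}\langle a,u\rangle$, and we write $\hat\sigma_A=(\sigma_A,1)\in C(S)\times\mathbb R$. The *direction* of a set is the linear subspace parallel to its affine hull. The *dimension* of the set is that of its direction.

**Definition 2.** A finite training set $(A_i,y_i)$ with $y_i=\pm1$ is *separable* if some signed Radon measure $\mu$ on $S$ and some $b\in\mathbb R$ satisfy $y_i(\int\sigma_{A_i}d\mu+b)>0$ for all $i$. If both labels occur, its *margin* is

$$\gamma=\max_{|\mu|(S)\le1,\ b}\ \min_i\ y_i\Big(\int\sigma_{A_i}d\mu+b\Big).$$

The *support hyperplanes* of an optimal pair $(\mu,b)$ are given by $\int\sigma\,d\mu+b=\pm\gamma$.

We use standard duality in the following form.

**Lemma 1.**

(a) *If the $\hat\sigma_{A_i}$ are linearly independent, every labelling is separable.*

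(b) *A training set is minimal inseparable if and only if the linear relations among the $\hat\sigma_{A_i}$ are the multiples of one relation whose coefficients are nonzero and have signs $y_i$.*

(c) *For a separable training set,*

$$\gamma=\min\Big\{\Big\|\sum\alpha_iy_i\sigma_{A_i}\Big\|:\ \alpha\ge0,\ \sum\alpha_i=1,\ \sum\alpha_iy_i=0\Big\}.$$

*Given an optimal $(\mu,b)$, some minimizer is supported on data that lie on the support hyperplanes and have linearly independent $\hat\sigma_{A_i}$.*

**Proof.** The Hahn–Banach and Riesz theorems give (a) and the formula in (c). They also show that inseparability is equivalent to $\sum\alpha_iy_i\hat\sigma_{A_i}=0$ for some nonzero $\alpha\ge0$. A second, nonproportional relation on the support of $\alpha$ can be used to shrink that support. This gives (b).

Let $f=\sum\alpha_iy_i\sigma_{A_i}$ attain the minimum in (c). Every $\beta\ge0$ with $\sum\beta_iy_i\hat\sigma_{A_i}=(f,0)$ satisfies

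$$\gamma\ge\int f\,d\mu=\sum\beta_iy_i\Big(\int\sigma_{A_i}d\mu+b\Big)\ge\gamma\sum\beta_i .$$

These $\beta$ therefore form a polytope on which $\sum\beta_i$ has maximum $1$. A maximizing vertex has both required properties. ∎

For a rational subspace $E$, let $\det E$ be the covolume of $E\cap\mathbb Z^d$. An integer matrix is *primitive* if its columns form a basis of the lattice of integer points in their span.

**Theorem 2** (Schmidt [15]). *For $1\le r<d$, at most $CH^d$ rational $r$-dimensional subspaces $L\subset\mathbb R^d$ satisfy $\det L\le H$.*

**Theorem 3** (Elizalde and Woods [6]). *Let $1\le j<d'$. Choose the entries of a $d'\times j$ matrix independently, each uniformly from its own interval of $n$ consecutive integers, with endpoints polynomially bounded in $n$. As $n\to\infty$, the probability that the matrix is primitive tends to $\prod_{i=0}^{j-1}\zeta(d'-i)^{-1}$.*

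This limit always exceeds $0.43$. We also use the elementary volume bounds for a lattice $\Lambda$ of rank $j\le d$. The centered ball of radius $\rho$ contains at least $c\rho^j/\det\Lambda$ lattice points. If these points have rank $j$, there are at most $C\rho^j/\det\Lambda$ of them.

## 3. Integer coordinates for set-valued data

Put $D=\{-2M,\dots,2M\}^d$. A subspace $E$ is *admissible* if it is spanned by $D\cap E$. A vector $u$ is *$E$-generic* if $D\cap u^\perp=D\cap E$. Let $A^u$ be the set of points of $A$ that maximize $\langle\cdot,u\rangle$. If $u$ is $E$-generic, then $A^u$ lies in a translate of $E$.

A *flag* of length $j\ge0$ is a chain $\phi=(E_1\subset\dots\subset E_j)$ of admissible subspaces with $\dim E_i=i$. Put $E_0=\{0\}$, and fix a primitive integer vector $\nu_i\in E_i\cap E_{i-1}^\perp$ for each pair $(E_{i-1},E_i)$. There are at most $CM^{d\min\{j,d-1\}}$ flags of length $j$. Let $\phi^-$ be $\phi$ without its last member.

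**Definition 3.** Let $A$ lie in a translate of $E_j$. For $j=0$, let $\psi_\phi(A)\in\mathbb Z^d$ be the only point of $A$. For $j=1$, let $\psi_\phi(A)$ be the lattice length of $\operatorname{conv}A$, that is, its length in units of $\nu_1$. For $j\ge2$, let

$$\psi_\phi(A)=\psi_{\phi^-}(A^{\nu_j})-\psi_{\phi^-}(A^{-\nu_j}).$$

Fix an $E$-generic vector $u_E$ for each admissible $E$. For an arbitrary datum put $\xi_\phi(A)=\psi_\phi(A^{u_{E_j}})$. The integer vector $\xi(A)$ consists of the constant $1$ and all the $\xi_\phi(A)$. Its entries are bounded by $CM$.

**Remark 1.** The $\psi_\phi$ are Hadwiger's flag functionals [8]. Part (c) below is a version of the completeness theorem of Jessen and Thorup [11] and Sah [14]. We include a direct proof.

**Lemma 2.**

(a) *For $j\ge1$, $\psi_\phi(A)$ is a signed sum of the lattice lengths of $G_1$, taken over all chains of faces $G_1\subset\dots\subset G_j=\operatorname{conv}A$ in which $G_i$ has direction $E_i$. In particular, it vanishes if $\dim A<j$.*

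(b) *If $f=\sum\lambda_i\sigma_{A_i}$ and $u$ is $E_j$-generic, then $g_\phi(u):=\sum\lambda_i\psi_\phi(A_i^u)$ satisfies $|g_\phi(u)|\le CM^d\|f\|$.*

(c) *The vectors $\xi(A_i)$ and the vectors $\hat\sigma_{A_i}$ satisfy the same linear relations.*

**Proof.** (a) Use induction on $j$, the case $j=1$ being clear. If $\dim A=j$, every facet with direction $E_{j-1}$ is the hull of $A^{\nu_j}$ or of $A^{-\nu_j}$. If $\dim A<j$, then either both terms in the definition vanish, or $A^{\nu_j}=A^{-\nu_j}=A$ and they cancel.

(b) For $j=0$, $g_\phi(u)$ is the gradient of $f$ on the chamber containing $u$ in the arrangement $\{z^\perp:z\in D\setminus\{0\}\}$. The polyhedron defined by

$$\operatorname{sign}\langle z,u\rangle\cdot\langle z,v\rangle\ge1\qquad(z\in D\setminus\{0\})$$

has a vertex $v$, and $|v|\le CM^{d-1}$ by Cramer's rule. The ball of radius $c/M$ about $v$ lies in the chamber. After scaling, $f$ is linear on a ball of radius $cM^{-d}$ inside $S$, which gives the bound.

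For $j\ge1$ and small $\eta>0$, the vectors $u\pm\eta\nu_j$ are $E_{j-1}$-generic and $A^{u\pm\eta\nu_j}=(A^u)^{\pm\nu_j}$. Hence

$$g_{\phi^-}(u+\eta\nu_j)-g_{\phi^-}(u-\eta\nu_j)=g_\phi(u),\tag{1}$$

where the right side is multiplied by $\nu_1$ if $j=1$. Induction proves (b).

(c) One implication follows from (b). Conversely, let $\sum\lambda_i\xi(A_i)=0$. We show that every $g_\phi$ vanishes, by downward induction on the length $j$. For $j=d$ the only generic vector is $u_{E_d}=0$.

For $j<d$, the function $g_\phi$ is constant on the chambers cut out in $E_j^\perp$ by the hyperplanes $E_{j+1}^\perp$, where $E_{j+1}\supset E_j$ is admissible. A point on exactly one of these hyperplanes is $E_{j+1}$-generic. By (1) and the induction hypothesis, adjacent chambers carry the same value. Thus $g_\phi=g_\phi(u_{E_j})=0$. For $j=0$ this gives $f=0$, and the constant coordinate gives $\sum\lambda_i=0$. ∎

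Now restrict to data of dimension at most $r$, where $1\le r\le d$. Flags longer than $r$ can be ignored. A coordinate whose flag has length $r$ and ends in $L$ is a *top coordinate of $L$*. It vanishes on every datum whose direction is not $L$. The remaining coordinates are *low*, and their number is $\kappa\le CM^{d(r-1)}$. Put

$$\theta_r=(d+1)(r-1)\quad(r<d),\qquad\theta_d=d(d-1).$$

**Lemma 3.** *Let $r\ge2$, and let $\mathcal L$ be a family of at most $\kappa+1$ admissible $r$-dimensional subspaces. Let $J$ consist of the low coordinates and the top coordinates of members of $\mathcal L$. Then $\#J\le CM^{\theta_r}$. Moreover, every $n\times n$ matrix obtained by restricting columns $\xi(A)$ with $\dim A\le r$ to rows in $J$ has determinant of absolute value at most*

$$\exp\big(C\sqrt{nM^{\theta_r}}+CM^{\theta_r-1}\log M\big).$$

**Proof.** We may assume $\mathcal L\ne\emptyset$. Put $s=r-1$ and $t(E)=\#(D\cap E)$. For admissible $E$, this number has order $M^{\dim E}/\det E$. Give a flag of length at least $s$ the weight $t_\phi=t(E_s)$, and give every other coordinate the weight $M^{d^2}$.

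*Step 1: the weighted columns are short.* We claim that

$$\sum_\phi|\xi_\phi(A)|/t_\phi\le C.\tag{2}$$

The coordinates of weight $M^{d^2}$ contribute at most $C$. For the others, let $G$ be an $s$-dimensional face of $\operatorname{conv}A$ with direction $E$, and triangulate $G$ without new vertices. For each chain of faces $G_1\subset\dots\subset G_s=G$ there is a chain of simplices of the triangulation with the same affine hulls, beginning with $G_1$. The chain of simplices determines the chain of faces.

An $s$-simplex $\Delta$ has at most $(s+1)!$ chains, and its edges have lattice length at most $s!\operatorname{vol}(\Delta)/\det E$. By Lemma 2(a), the chains through $G$ therefore contribute at most

$$\frac{C\operatorname{vol}(G)}{t(E)\det E}\le\frac{C\operatorname{vol}(G)}{M^s}$$

to (2). Since $\dim A\le s+1$, monotonicity of surface area gives $\sum_G\operatorname{vol}(G)\le CM^s$. This proves (2).

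*Step 2: the weights have a small sum.* For $L\in\mathcal L$ we claim that

$$\sum_{E\subset L}t(E)^s\le Ct(L)^s,\tag{3}$$

where $E$ runs over admissible $s$-dimensional subspaces. Fix a vector space basis $b_1,\dots,b_s\in D$ of each $E$. Given $z_1,\dots,z_s\in D\cap E$, the determinant in $E$ of $(z_i+hb_i)_i$ is a polynomial of degree $s$ in $h$. It is nonzero for some $h\in\{0,\dots,s\}$. The resulting tuple and $h$ determine $E$, and hence the $z_i$. The tuple consists of integer points of $L$ of norm at most $CM$, so (3) follows.

Let $J'\subseteq J$ consist of the flags of length $s$ or $r$ that lie in a member of $\mathcal L$. At most $t(E)^{s-1}$ flags of length $s$ end in a given $E$. By (3),

$$\sum_{\phi\in J'}t_\phi\le C\sum_{L\in\mathcal L}t(L)^s .$$

For $r=d$ the right side is at most $CM^{\theta_d}$. For $r<d$, Theorem 2 shows that the $i$-th smallest determinant in $\mathcal L$ is at least $ci^{1/d}$. The right side is then at most

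$$C\sum_{i\le\kappa+1}\big(M^ri^{-1/d}\big)^s\le CM^{rs}(M^{ds})^{1-s/d}=CM^{\theta_r}.$$

*Step 3: the determinant.* The set $J\setminus J'$ has at most $CM^{ds}$ members if $r<d$, and at most $CM^{d(s-1)}$ if $r=d$. Both numbers are at most $CM^{\theta_r-1}$. Together with Step 2, this bounds $\#J$.

By (2) and Hadamard's inequality, the determinant is at most the product of $Ct_\phi$ over its rows. For rows outside $J'$ use $\log(Ct_\phi)\le C\log M$. For rows in $J'$ use $\log(Ct_\phi)\le C\sqrt{t_\phi}$, the Cauchy–Schwarz inequality and Step 2. ∎

## 4. Guarantees for separability and support hyperplanes

The next theorem restricts only the dimension of the data, and allows any number of points.

**Theorem 4.** *Suppose that all data have dimension at most $r$, where $2\le r\le d$.*

(a) *Every minimal inseparable training set has at most $CM^{\theta_r}$ members.*

(b) *If a separable training set has margin $\gamma$, and $n$ of its data lie on the support hyperplanes of some optimal classifier, then*

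$$\log(1/\gamma)\le C\sqrt{\min\{n,M^{\theta_r}\}\,M^{\theta_r}}+CM^{\theta_r-1}\log M .$$

*For $r=1$ the corresponding bounds are $2d+4$ and $C\log M$.*

**Proof.** Given a family of data, call an $r$-dimensional subspace $L$ *active* if the top parts of the columns $\xi(A_i)$ with direction $L$ are linearly dependent. The top rows form a block diagonal matrix, so their kernel has dimension at least the number of active subspaces. Adding the $\kappa$ low rows reduces this dimension by at most $\kappa$. Thus

$$\#\{\text{active subspaces}\}\le\kappa+\dim\ker\big(\xi(A_i)\big)_i .\tag{4}$$

Let $J$ consist of the low coordinates and the top coordinates of the active subspaces.

(a) By Lemmas 1(b) and 2(c), the kernel in (4) is spanned by one vector without zero entries. Hence every $r$-dimensional direction that occurs is active, and there are at most $\kappa+1$ of them. All columns vanish outside $J$, so there are at most $\#J+1$ columns. Apply Lemma 3.

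(b) Keep only the support of the minimizer $\alpha$ from Lemma 1(c). The columns are now independent, so their number is at most $\min\{n,M^C\}$. By Lemma 2(b),

$$\Big|\sum\alpha_iy_i\,\xi(A_i)\Big|\le CM^d\gamma .$$

Let $\Delta\ge1$ bound all minors of these columns to which Lemma 3 applies. If $L$ is inactive, the coefficients of the data with direction $L$ are determined by a nonsingular square system in the top rows of $L$. Its determinant is a nonzero integer, so Cramer's rule gives $\alpha_i\le M^C\Delta\gamma$ for these data.

Move all such columns to the other side of the equation. The remaining columns are independent and vanish outside $J$. By (4) and a second use of Cramer's rule, their coefficients are at most $M^C\Delta^2\gamma$. Summing gives $1\le M^C\Delta^2\gamma$. The minors involved have order at most $\min\{n,CM^{\theta_r}\}$, so Lemma 3 proves (b).

For $r=1$ we have $\kappa=d+1$, and each line has one top coordinate. The same arguments apply with $\#J\le2d+3$ and $\Delta\le M^C$. ∎

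## 5. Construction of extremal data sets

We construct long chains of simplices along which the coefficients of a linear relation grow geometrically. Such growth is the usual source of large threshold weights. Here it must be produced by data with few points, without creating unwanted relations.

### 5.1. Frames and galleries

Put $\epsilon=1/(20d)$. For $j<d'\le d$ and $0<\eta\le\epsilon$, let $\mathcal F(d',j,N,\eta)$ be the set of primitive $d'\times j$ matrices $a$ whose columns satisfy $|a_i-Ne_i|\le\eta N$. Write $z^{\rm h}$ for the first $j$ coordinates of a vector $z$, and $z^{\rm t}$ for the others.

**Lemma 4.** *Let $a\in\mathcal F(d',j,N,\eta)$ and $z\in\operatorname{span}a$. Then $|z^{\rm t}|\le|z^{\rm h}|$. If $z$ is a nonzero integer vector, then $|z|\ge3N/4$. Distinct members of the family have distinct spans, and these spans have determinant of order $N^j$.*

**Proof.** If $z=ax$, then $|z^{\rm h}|\ge\frac34N|x|$ and $|z^{\rm t}|\le\frac14N|x|$. If $z$ is integral, so is $x$, by primitivity. Corresponding columns of two members differ by at most $2\eta N$, so they coincide when the spans agree. Finally, the top $j\times j$ minor of $a$ is at least $(3N/4)^j$, and the columns have length at most $CN$. ∎

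**Remark 2.** Let $k\ge2$ and $j=\min\{k-1,d-1\}$. By Theorem 3 and Lemma 4, there are $cM^{dj}$ data $\{0,a_1,\dots,a_j\}$ with distinct directions (compare [2]). Their support functions are independent by Lemma 2. The number of relevant coordinates is at most $CM^{dj}$. Hence the VC dimension of SFM on data with at most $k$ points has order $M^{dj}$.

Fix $1\le s\le d-1$ and an integer $N\le M/150$. A *frame* is a member of $\mathcal F(d,s,N,\epsilon)$, and its span is a *frame space*. Put

$$[a,j]=\{0,a_1,\dots,a_j,7a_{j+1},\dots,7a_s\}\qquad(0\le j\le s).$$

The sets with $j\ge1$ are called *nodes*. Note that $[a,0]=7[a,s]$.

**Definition 4.** Let the frames $a,b$ differ exactly in column $l$.

- A *plain step* leads from $[a,j]$ to $[b,j]$. Its set is $T=[a,j]\cup[b,j]$, and its factor is $1$.
- If $a_l\not\equiv b_l\pmod6$, there is a *scaling step* with set $T=[a,l-1]\cup[b,l]$. For $l\ge2$ it leads from $[a,l-1]$ to $[b,l]$ and has factor $1$. For $l=1$ it leads from $[a,s]$ to $[b,1]$ and has factor $7$.

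**Lemma 5.** *The set $T$ of a step is the vertex set of an $(s+1)$-simplex. Only its two defining facets have frame spaces as directions. Moreover, $\operatorname{span}T$ contains an integer point $p$ with $|p|\le21N$ such that $\beta p-v$ lies in no frame space whenever $|\beta|\ge1$ and $|v|\le8N$.*

**Proof.** By Lemma 4, the short vector $z=a_l-b_l$ lies in no frame space. In particular, $\dim T=s+1$. Every facet other than the defining two contains both unshared vertices. Its direction therefore contains $z$ for a plain step, and $7a_l-b_l$ for a scaling step.

Suppose that $7a_l-b_l$ lies in the span of a frame $f$. Then $7a_l-b_l-6f_l$ is an integer vector of that span with norm at most $14\epsilon N<3N/4$, so it vanishes. This contradicts $a_l\not\equiv b_l\pmod6$.

To find $p$, write $z=z_1+z_2$ with $z_1\in\operatorname{span}a$ and $z_2^{\rm h}=0$. Then $0<|z_2|\le4\epsilon N$. Choose an integer $t$ with $19N\le|tz_2|\le20N$, and by rounding choose $x\in\mathbb Z^s$ with $|tz_1-ax|\le N$. The point $p=tz-ax$ satisfies $|p^{\rm h}|\le N$ and $18N\le|p^{\rm t}|\le21N$. Hence $|(\beta p-v)^{\rm t}|>|(\beta p-v)^{\rm h}|$, and Lemma 4 applies. ∎

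For each subspace spanned by a step, fix one such $p$ and call it the *apex* of that subspace.

**Definition 5.** Let nodes $F_0,\dots,F_n$ be joined by steps with sets $T_1,\dots,T_n$ and factors $t_1,\dots,t_n$. Put $L_i=\operatorname{span}T_i$, $L_0=L_1$ and $L_{n+1}=L_n$. An index $i$ is *straight* if $L_i=L_{i+1}$, and *turning* otherwise. The sequence is a *gallery* if $F_i=F_j$ with $i\ne j$ happens only when $i$ and $j$ are straight and $L_i\ne L_j$. Its *gain* is the number of factors equal to $7$.

A node may thus be reused in different subspaces. This freedom is what raises the exponent from $ds$ to $(d+1)s$.

**Theorem 5.** *A gallery of gain $g\ge1$ yields a separable training set with margin at most $\sqrt d\,M\,7^{-g}$, and a minimal inseparable training set with more than $g$ members. All data in both sets have at most $s+2$ points.*

**Proof.** Call a datum *idle* if it has at most $s+2$ points and none of its subsets has a frame space as its direction. Write $\equiv$ for equality modulo the span of the support functions of idle data, and put $G*p=G\cup\{p\}$. All points used below have norm at most $147N\le M$.

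*Step 1: three identities.* Let a step have set $T$, defining facets $G,G'$ and apex $p$. If $y$ lies on the segment $[x,z]$, then for every finite set $Z$,

$$\sigma_{Z\cup\{x,y\}}+\sigma_{Z\cup\{y,z\}}=\sigma_{Z\cup\{x,z\}}+\sigma_{Z\cup\{y\}}.$$

Take $Z=G\setminus\{0\}$, and let $(x,y,z)$ be $(p,0,-p)$ or $(0,p,7p)$. By Lemma 5, the sets $Z\cup\{p,-p\}$, $Z\cup\{p,7p\}$ and $Z\cup\{p\}$ are idle. Hence

$$\sigma_{G*p}+\sigma_{G*(-p)}\equiv\sigma_G,\tag{5}$$

$$\sigma_{G*p}\equiv7\sigma_{F*p}\quad\text{if }G=7F\text{ for a node }F.\tag{6}$$

These identities also hold with $G'$ for $G$ and with $-p$ for $p$. We claim further that

$$\sigma_T\equiv\sigma_{G*(\pm p)}+\sigma_{G'*(\pm p)},\tag{7}$$

where each sign places the apex on the same side of the facet as $T$.

Write $p=\sum_{v\in T}\beta_vv$ with $\sum\beta_v=1$. Let $X=T*p$, $X_+=\{v:\beta_v>0\}$ and $X_-=\{p\}\cup\{v:\beta_v<0\}$. The convex hulls of $X_+$ and $X_-$ meet. For $W=X_+$ and for $W=X_-$ it follows that

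$$\sum_{Y\subseteq W}(-1)^{\#Y}\sigma_{X\setminus Y}=0.$$

Indeed, in any direction the lowest point of $W$ is dominated by a point outside $W$, so the terms cancel in pairs. This identity is known from [16,10].

Subtract the two equations, which cancels $\sigma_X$. A remaining set $X\setminus Y$ is idle unless it contains $G$ or $G'$. We obtain $\sigma_T$ as a sum of two contributions. The facet $G=T\setminus\{v\}$ contributes $\sigma_{G*p}$ if $\beta_v>0$, and $\sigma_G-\sigma_{G*p}$ if $\beta_v<0$. The same holds for $G'$. The case $\beta_v=0$ is excluded because $p$ lies in no frame space. Now (5) gives (7).

*Step 2: a relation with large coefficients.* Let $p_i$ be the apex of $L_i$. Put $P_i=F_i*(\pm p_i)$ and $Q_{i-1}=F_{i-1}*(\pm p_i)$, in both cases with the apex on the side of $T_i$. Let $\bar P_i$ and $\bar Q_{i-1}$ have the opposite apex. By (6) and (7),

$$\sigma_{T_i}\equiv t_i\sigma_{Q_{i-1}}+\sigma_{P_i}.$$

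Let $\mathcal Z$ consist of the idle data, the nodes $F_i$ with $i$ straight, and the sets $\bar P_i,\bar Q_i$ with $i$ turning. Let $U$ be the span of their support functions.

For $0<i<n$ we have $\sigma_{Q_i}=\pm\sigma_{P_i}$ modulo $U$. If $i$ is straight, this follows from (5) because $Q_i\in\{P_i,\bar P_i\}$. If $i$ is turning, (5) shows that both functions equal $\sigma_{F_i}$ modulo $U$. By induction,

$$\sigma_{P_n}=\pm t_1\cdots t_n\,\sigma_{Q_0}+\sum_{i=1}^n\pm t_{i+1}\cdots t_n\,\sigma_{T_i}\pmod U.\tag{8}$$

*Step 3: independence.* We show that $\sigma_{Q_0},\sigma_{T_1},\dots,\sigma_{T_n}$ are independent modulo $U$.

Let $\phi_i$ be the flag of directions of a complete chain of faces of $\operatorname{conv}F_i$. If $s\ge2$, choose the chain through the facet opposite to $0$. By Lemma 2(a), $\psi_{\phi_i}(F_i)\ne0$.

The functional $\psi_{\phi_i}$ vanishes on every other node with the same frame. For $s=1$ there is no such node. For $s\ge2$, work in the basis $a$. The facet of $[a,j]$ opposite to $0$ has normal $(1,\dots,1,\frac17,\dots,\frac17)$ with $j$ ones, and the other facets lie in coordinate hyperplanes. So no other node has a facet with the chosen direction.

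Define $\Psi_i$ as follows.

- If $i$ is straight, let $\Psi_i=\xi_{(\phi_i,L_i)}$.
- If $i$ is turning, let $\Psi_i(A)=\psi_{\phi_i}(A^u)$. Here $u$ is generic for $\operatorname{span}F_i$ and has negative inner product with the vertices of $T_i$ and $T_{i+1}$ outside $\operatorname{span}F_i$. Such a $u$ exists because these two vertices are independent modulo $\operatorname{span}F_i$.

By Lemma 2, each $\Psi_i$ is linear in the support function and vanishes on idle data. On the other sets defined in Step 2, and on the sets $T_j$, it can be nonzero only if the set has $F_i$ or $7F_i$ as a face. If $i$ is straight, the set must also have direction $L_i$.

It follows that every $\Psi_j$ vanishes on $\mathcal Z$. If $i$ is straight and $F_j=F_i$, then $j$ is straight, so $\Psi_j(F_i)=0$ for reasons of dimension. If $i$ is turning, only $\Psi_i$ could be nonzero on $\bar P_i$ or $\bar Q_i$. But the face of either set in direction $u$ is its apex.

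The gallery condition also shows that $\Psi_j(Q_0)=0$ for $j\ne0$, and that $\Psi_j(T_i)=0$ for $j\notin\{i-1,i\}$. By Lemma 2(a), $\Psi_0(Q_0)$ and all $\Psi_i(T_i)$ are nonzero. The matrix of these values is triangular and nonsingular, which proves the independence.

*Step 4: the training sets.* Let $\mathcal A$ consist of $Q_0,T_1,\dots,T_n$, members of $\mathcal Z$ that give a basis of $U$, and the datum $\{0\}$. The vectors $\hat\sigma_A$ for $A\in\mathcal A$ are independent. By (8),

$$\sigma_{P_n}=\sum_{A\in\mathcal A}\lambda_A\sigma_A,\qquad|\lambda_{Q_0}|=7^g,\qquad\lambda_{T_i}\ne0 .$$

The coefficient of $\sigma_{\{0\}}=0$ is free. For each of the following two choices, discard the data with coefficient zero and label the others by the sign of $\lambda_A$.

First make $\sum\lambda_A=0$. By Lemma 1(a) and (c), the training set is separable, with margin at most $\|\sigma_{P_n}\|/\sum|\lambda_A|\le\sqrt d\,M7^{-g}$.

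Next make $\sum\lambda_A=1$, and add $P_n$ with label $-1$. By Lemma 1(b), this training set is minimal inseparable. It has at least $n+2>g$ members. ∎

### 5.2. Galleries of large gain

Let $V_1,\dots,V_s$ be sets of $n$ integer vectors each. A *line in direction $l$* in $V_1\times\dots\times V_s$ is obtained by fixing all entries except the $l$-th. A nonempty subset is *$R$-rich* if every line that meets it contains at least $R$ of its elements.

**Lemma 6.**

(a) *A subset with at least $\rho n^s$ elements, $\rho>0$, contains a $(\rho n/s)$-rich set.*

(b) *Let $\mathcal X$ be $R$-rich, with $R$ a positive integer. Every element starts a path of $R^s$ distinct elements of $\mathcal X$ in which consecutive elements share a line, and $(R-1)R^{s-1}$ moves have direction $1$.*

(c) *Suppose also that each $V_l$ has fewer than $R/4$ elements in each residue class modulo $6$. Then there is a permutation of $\mathcal X\times\mathbb Z_s$ whose cycles all have length at least $sR^s$. It sends each $(x,l-1)$ to a pair $(y,l)$, where $y$ differs from $x$ only in entry $l$ and $x_l\not\equiv y_l\pmod6$.*

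**Proof.** (a) Repeatedly empty a line that has fewer than $\rho n/s$ remaining elements. There are $sn^{s-1}$ lines, so some elements survive.

(b) The case $s=1$ is clear. For $s>1$, follow the inductive path in a slice with fixed last entry, and then move in direction $s$ to an unused slice. Richness allows this until $R$ slices have been used.

(c) We use a switching argument of the kind used for Euler tours with forbidden transitions [13]. On each line in direction $l$, choose a permutation $\pi$ of its elements in $\mathcal X$ that changes the residue class of entry $l$. One exists: list the elements by class and shift cyclically by half their number, rounded down. Send $(x,l-1)$ to $(\pi x,l)$, and choose all the $\pi$ so that the resulting permutation has the fewest cycles.

Suppose that $x,y$ lie on one line in direction $l$, while $(x,l-1)$ and $(y,l-1)$ lie on different cycles. Fewer than $R$ elements $z$ of the line satisfy one of the congruences

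$$z\equiv\pi x,\qquad z\equiv\pi y,\qquad\pi z\equiv x,\qquad\pi z\equiv y$$

in entry $l$. Choose $z$ satisfying none. The cycle of $(z,l-1)$ differs from one of the two cycles, say that of $(x,l-1)$. Exchanging $\pi x$ and $\pi z$ is allowed and merges two cycles, which is a contradiction.

Hence all pairs $(x,l-1)$ and $(x,l)$, with $x$ on a given line in direction $l$, lie on one cycle. By (b), every cycle has length at least $sR^s$. ∎

**Theorem 6.** *For large $M$ and a suitable $N$, there is a gallery of gain at least $cM^{d(d-1)}$ if $s=d-1$, and at least $cM^{(d+1)s}$ if $1\le s\le d-2$.*

**Proof.** Let $m$ be a large integer, and let

$$V_l=\{z\in\mathbb Z^{s+1}:|z-me_l|\le\epsilon m/3\}.$$

These sets have a common size $n$ of order $m^{s+1}$. Put $R=\lfloor n/(8s)\rfloor$. By Theorem 3 and Lemma 6(a), the family $\mathcal F(s+1,s,m,\epsilon/3)$ contains a $3R$-rich set $\mathcal X$. A residue class in $V_l$ has $(1+o(1))n/6^{s+1}$ elements. This is less than $R/4$, because $6^{s+1}>32s$.

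If $s=d-1$, take $m=N=\lfloor M/150\rfloor$. Cutting a cycle from Lemma 6(c) gives distinct nodes joined by scaling steps. They form a gallery of gain at least $R^s-1\ge cM^{d(d-1)}$.

Now let $s\le d-2$. Take $m$ maximal with $N:=m^{s+1}\le M/150$, so that $R$ has order $N$.

*Step 1: blocks.* Let $\mathcal B=\mathcal F(d,s+1,m^s,\epsilon/3)$. By Theorem 3, $\#\mathcal B\ge cN^{ds}$. For $B\in\mathcal B$ and $x\in\mathcal X$, the product $Bx$ is primitive. Its entries differ from those of $N(e_1,\dots,e_s)$ by at most $(2\epsilon/3+d\epsilon^2/9)N\le\epsilon N$, so it is a frame. Since $B$ is primitive, it also preserves incongruence modulo $6$.

A given frame $a$ has the form $Bx$ for at most $CN^s$ matrices $B$. To see this, put $E=\operatorname{span}a$ and project $\mathbb Z^d$ orthogonally onto $E^\perp$. The image is a lattice of determinant $1/\det E$, generated by vectors of length at most $1$. The integer points of $L=\operatorname{span}B$ project onto the multiples of a vector of length $\det L/\det E\le C$. That vector determines $L$, and hence $B$ by Lemma 4. There are at most $C\det E\le CN^s$ such vectors.

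*Step 2: detours.* Colour all frames red or blue independently and uniformly. There are only polynomially many pairs consisting of a matrix $B$ and a line meeting $\mathcal X$. By Hoeffding's inequality, we can fix a colouring such that, for every such pair, at least $R$ of the frames $Bx$ with $x\in\mathcal X$ on the line have each colour.

For each $B$, apply Lemma 6(c) to the $R$-rich set of those $x\in\mathcal X$ for which $Bx$ is blue. On each line in direction $1$ that meets $\mathcal X$, choose $w$ with $Bw$ blue. Let $(w^-,s)$ precede $(w,1)$ on its cycle. Then $w^-$ lies on the same line. At least $3R/4$ elements $y$ of this line have $By$ red and $y_1\not\equiv w_1^-\pmod6$. Group them into disjoint ordered pairs, leaving out at most one.

Each pair $(x,y)$ gives a *detour* from the *entrance* $Bx$ to the *exit* $By$:

$$[Bx,1]\to[Bw,1]\to\cdots\to[Bw^-,s]\to[By,1].$$

The first step is plain, the middle steps follow the cycle, and the last is a scaling step. The detour has gain at least $R^s\ge cN^s$. Its interior nodes are blue and distinct, and all its steps span $\operatorname{span}B$.

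*Step 3: disjoint detours.* Since $\#\mathcal X\ge(3R)^s$, each $B$ has between $cN^s$ and $CN^s$ detours. By Step 1, each frame is an entrance or exit of at most $CN^s$ detours. A greedy choice therefore gives $cN^{ds}$ detours with distinct matrices $B$ and with all entrances and exits distinct.

*Step 4: joining the detours.* The chosen exits have density at least $c$ in the product of the $s$ cubes that define frames. By Lemma 6(a) and (b), there is a path of distinct exits with at least $cN^{ds}$ moves in direction $1$.

Replace each exit $a$ on this path by the node $[a,1]$. A move in a direction other than $1$ becomes a plain step. For a move $a\to By$ in direction $1$, the entrance $Bx$ belonging to $By$ also differs from $a$ exactly in column $1$. Take a plain step from $[a,1]$ to $[Bx,1]$, and then follow the detour to $[By,1]$.

No red node is repeated. Every blue node occurs at a straight index, whose subspace is the span of the matrix $B$ of its detour. Blue nodes are distinct within a detour, and different detours have different spans. The sequence is therefore a gallery, and its gain is at least $cN^{ds}N^s\ge cM^{(d+1)s}$. ∎

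**Proof of Theorem 1.** For $k\ge3$ put $r=\min\{k-1,d\}$, so that $\theta=\theta_r$. Theorem 4 gives both upper bounds. Theorems 5 and 6 with $s=r-1$ give both lower bounds, since $s+2\le k$. If $\log(1/\gamma)\ge cM^\theta$, then Theorem 4(b) forces $n\ge cM^\theta$, with a smaller $c$.

For $k\le2$ apply Theorem 4 with $r=1$. The singleton $\{e_1\}$, labelled oppositely to $\{0\}$ and $\{Me_1+e_2\}$, gives a positive margin below $1/M$. ∎

## 6. Two examples

**Example 1.** With three features ($d=3$), Theorem 1 and Remark 2 give the following orders of growth.

| Points per datum | VC dimension | $h_k(M)$ | $\log(1/\gamma_k(M))$ |
|---|---|---|---|
| $1$ | $1$ | $1$ | $\log M$ |
| at most $2$ | $M^3$ | $1$ | $\log M$ |
| at most $3$ | $M^6$ | $M^4$ | $M^4$ |
| at most $k$, for any $k\ge4$ | $M^6$ | $M^6$ | $M^6$ |

**Example 2.** In the plane, four points per datum allow a short explicit construction. Up to sign, there are $n=4\sum_{j\le30}\varphi(j)=1112$ primitive vectors $v_1,\dots,v_n$ in $[-30,30]^2$, where $\varphi$ is Euler's function. Put

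$$A_0=\{0,3v_1\},\qquad A_i=\{0,\ 2v_i,\ v_{i+1},\ 2v_i+v_{i+1}\}\quad(1\le i<n),$$

with labels $y_i=(-1)^i$. All coordinates lie in $[-90,90]$.

The functions $f_i=\sigma_{\{0,v_i\}}$ are independent, because they fail to be differentiable on different lines. Since $\sigma_{A_0}=3f_1$ and $\sigma_{A_i}=2f_i+f_{i+1}$, the training set is separable.

For an optimal $(\mu,b)$ put $x_i=(-1)^{i-1}(\int f_i\,d\mu+b/3)$. The margin conditions read $3x_1\ge\gamma$ and $x_{i+1}\ge2x_i+\gamma$. Hence

$$2^{n-1}\gamma\le x_n+x_{n-1}\le\|f_n-f_{n-1}\|\le30\sqrt2,$$

and $\gamma<2^{-1105}$. Every measure that satisfies the hard margin constraints $y_i(\int\sigma_{A_i}d\mu+b)\ge1$ has total variation above $2^{1105}$, which exceeds the range of double precision. Failure to separate these data numerically need not indicate a programming error.

## 7. Conclusions

For integer set-valued data in fixed dimension, we have determined the order of the logarithm of the worst margin and of the size of the largest minimal obstruction to separability. When three or more points per datum are allowed, both have order $M^{\min\{(d+1)(k-2),\,d(d-1)\}}$. Better guarantees on the distance between the support hyperplanes therefore require further assumptions on the data.

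These are worst-case results, and their constants depend on $d$. It remains to find the corresponding orders when $d$ grows, for example with binary features, and to determine the typical margin of random grid data.
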